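# Upper Semicontinuous Equilibrium Problems without Resolvents: Potentials versus Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the resolvents used in equilibrium programming can be replaced by evaluations of the sections $F(z,\cdot)$. The bifunctions are defined on a closed convex subset $K$ of a separable Hilbert space. They are monotone, sequentially weakly upper semicontinuous in the first argument, and lower semicontinuous and convex in the second. For bifunctions with a potential, a method converging on all solvable problems exists exactly when $K$ has nonempty intrinsic core and its closed convex subsets are separable in a topology induced by linear maps into $\ell^1$. This condition holds for the box $\{|x|\le1\}$ of $L^2(0,1)$ and fails for a ball of functions of bounded variation. Without a potential it is no longer sufficient. On the same box, every method, randomized or not, fails almost surely on some bounded symmetric convex-concave zero-sum game which one resolvent step solves exactly.

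## 1 Introduction

Let $K$ be a nonempty closed convex set in a separable real Hilbert space $\mathcal H$, and let $(F_i)_{i\in I}$ be countably many real functions on $K^2$. Given $a\in\mathcal H$, consider the problem

$$\text{project } a \text{ onto } S=\{x\in K\mid(\forall i\in I)(\forall y\in K)\ F_i(x,y)\ge0\}.\tag{1.1}$$

Combettes and Hirstoaga [4] gave a strongly convergent algorithm for (1.1) when $S\ne\varnothing$, under the assumptions of Blum and Oettli [3]. It accesses a bifunction $F$ through the resolvents $J_{\gamma F}$, where $J_{\gamma F}x$ is the point $z\in K$ such that $\gamma F(z,y)+\langle z-x\mid y-z\rangle\ge0$ for all $y\in K$. Each step is thus itself an equilibrium problem.

We study whether such steps can be made *explicit*, that is, based only on the convex functions $F(z,\cdot)$ at previously chosen points $z$. We work with the following class.

**Condition 1.1** The function $F\colon K^2\to\mathbb R$ has these properties for all $x,y\in K$.

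(i) $F(x,x)=0$.

(ii) $F(x,y)+F(y,x)\le0$.

(iii) $F(x,\cdot)$ is convex and lower semicontinuous.

(iv) $F(\cdot,y)$ is sequentially weakly upper semicontinuous.

In [4], upper semicontinuity is required only along segments, but [4, Remark 2.16] observes that all the examples given there are upper semicontinuous in the first argument. Item (iv) is the version of this property for the weak topology. The two versions agree when $K$ is compact, and our lower bounds apply to both.

Explicit methods in Euclidean spaces appear in [7, 12]. Hilbert space versions such as [5, 11, 16] rely on further hypotheses, typically joint weak continuity or a Lipschitz-type inequality. Classical lower bounds [14] count the queries needed to reach a given accuracy. Our question is whether convergence can be achieved at all under Condition 1.1.

For bifunctions with a potential, we characterize the sets $K$ on which it can (Theorem 4.3). Apart from an empty intrinsic core, the only obstruction is a Cantor set in $K$ whose branches are told apart by absolutely summable sequences of functionals. Boxes in $L^2$ are free of this obstruction, although they generate the nonseparable space $L^\infty$. Nevertheless, no explicit method solves all symmetric zero-sum games on the box of $L^2(0,1)$ (Theorem 5.2). The resolvents in [4, Theorem 3.3] can therefore be dispensed with on this set for one class of problems and not for the other.

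Section 2 contains the definitions and a geometric dichotomy. An explicit algorithm is constructed in section 3, and its hypothesis on $K$ is shown to be necessary in section 4. Section 5 treats games.

## 2 Notation and preliminary results

### 2.1 Notation

After a translation, we assume that $0\in K$. Set $K_1=\{x\in K\mid\|x\|\le1\}$ and $B_K=K_1-K_1$. Since $B_K$ is convex, symmetric, and weakly compact, it is the closed unit ball of a complete norm $\|\cdot\|_K$ on $X=\operatorname{span}K$. We have $\|\cdot\|\le2\|\cdot\|_K$ on $X$ and $\|x\|_K\le\max\{1,\|x\|\}$ on $K$. The dual norm is $\|\cdot\|_*$, and vectors of $\mathcal H$ are also viewed as elements of $X^*$. Topological terms refer to the norm of $\mathcal H$ unless stated otherwise.

The intrinsic core of $K$ is

$$\operatorname{icr}K=\{b\in K\mid(\forall x\in K)(\exists\,\varepsilon>0)\ \ b+\varepsilon(b-x)\in K\}.\tag{2.1}$$

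If $b\in\operatorname{icr}K$, then $K-b$ is a closed convex absorbing subset of $X$. By Baire's theorem, the interior $U$ of $K$ in $X$ is then nonempty.

We use Ekeland's principle [6] in the following form. If $\Psi$ is lower semicontinuous and bounded below on a complete metric space, then for every $z_0$ and $\eta>0$ there is a point $z$ which minimizes $\Psi+\eta\,d(\cdot,z)$ and satisfies $\Psi(z)\le\Psi(z_0)$.

### 2.2 Bifunctions with a potential

A *potential* of $F$ is a function $f\colon K\to\mathbb R$ such that $F(x,y)\le f(y)-f(x)$ on $K^2$. Bifunctions with a potential are also known as cyclically monotone [10].

**Lemma 2.1** *Suppose that $F$ satisfies Condition 1.1 and has a potential $f$. Then $f$ is convex and lower semicontinuous. If $x\in K$ and $\ell\in X^*$ satisfy $f\ge f(x)+\ell(\cdot-x)$ on $K$, then $F(x,\cdot)\ge\ell(\cdot-x)$. In particular, the equilibria of $F$ are the minimizers of $f$.*

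*Proof.* The first claim follows from $f=\sup_{x\in K}(f(x)+F(x,\cdot))$. For $y\in K$, $t\in\,]0,1[$, and $x_t=(1-t)x+ty$, we have

$$0\le(1-t)F(x_t,x)+tF(x_t,y)\le-t(1-t)\ell(y-x)+tF(x_t,y).$$

Divide by $t$ and let $t\downarrow0$. The case $\ell=0$ shows that minimizers are equilibria, and the converse is immediate. □

### 2.3 Explicit methods

**Definition 2.2** An *explicit method* on $K$ consists of a probability space $(\Omega,\mathsf P)$ and rules which produce, for every $n\ge1$,

- a query $z_n\in K$ from $\omega\in\Omega$ and the functions $F(z_1,\cdot),\dots,F(z_{n-1},\cdot)$;
- an estimate $x_n\in\mathcal H$ from $\omega$ and the functions $F(z_1,\cdot),\dots,F(z_n,\cdot)$.

We require only that $z_n$ and $x_n$ be random variables whenever $F$ is Borel and satisfies Condition 1.1. The method is *deterministic* if $\Omega$ is a singleton. For a system, a query returns the sections of all the $F_i$.

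Such a method may use any values, subgradients, proximal points, or minimizers of the sections it has seen. If $F$ has a unique equilibrium $p$, the *success probability* on $F$ is $\mathsf P(x_n\rightharpoonup p)$. The next lemma is an infinite-horizon form of the resisting oracle argument of [14].

**Lemma 2.3** *Fix an explicit method and an uncountable set $\Pi\subset K$. Let $(G_n)_{n\ge0}$ and $(F^p)_{p\in\Pi}$ be Borel bifunctions satisfying Condition 1.1, where $p$ is the unique equilibrium of $F^p$. Let $\zeta_n$ be the $n$th query made on $G_{n-1}$. Suppose that on an event $\Omega_0$, for every $n\ge1$, the sections at $\zeta_n$ of all $G_k$ with $k\ge n$ and of all $F^p$ coincide. Then the success probability on some $F^p$ is at most $1-\mathsf P(\Omega_0)$.*

*Proof.* By induction on $n$, the first $n$ queries made on any $G_k$ with $k\ge n-1$, or on any $F^p$, equal $\zeta_1,\dots,\zeta_n$ on $\Omega_0$. On $\Omega_0$, the estimates produced for $F^p$ are therefore independent of $p$. The uncountably many events $\Omega_0\cap\{x_n\rightharpoonup p\}$ are pairwise disjoint, so one of them is null. □

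### 2.4 Summable sequences and trees

A sequence $u=(u_k)$ in $\mathcal H$ is *$K$-summable* if

$$(\forall v\in X)\quad\sigma_u(v)=\sum_k|\langle v\mid u_k\rangle|<+\infty.\tag{2.2}$$

By uniform boundedness, $\sigma_u\le M\|\cdot\|_K$ for some $M$. Sums and positive multiples of such seminorms are of the same form. We denote by $\tau_K$ the topology that they generate.

Let $\mathfrak C$ be the Cantor space of binary sequences $\alpha=(\alpha_n)_{n\ge1}$. We write $\alpha|n$ for the word $\alpha_1\cdots\alpha_n$, and a bar exchanges the digits $0$ and $1$.

**Definition 2.4** A *summable tree* in $K$ is a continuous map $\mathfrak C\to K\colon\alpha\mapsto q_\alpha$, together with vectors $w_s\in\mathcal H$ indexed by the nonempty binary words, such that:

(i) $\langle q_\beta\mid w_{\alpha|n}\rangle\ge1$ if $\beta$ first differs from $\alpha$ at position $n$, and $|\langle q_\beta\mid w_{\alpha|n}\rangle|\le8^{-n}$ otherwise.

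(ii) For some $M$ and all $\alpha$, the seminorm $\sigma_\alpha=\sum_{n\ge1}|\langle\cdot\mid w_{\alpha|n}\rangle|$ satisfies $\sigma_\alpha\le M\|\cdot\|_K$.

**Lemma 2.5** *Given a summable tree, let $C$ be the closed convex hull of $\{q_\alpha\}_{\alpha\in\mathfrak C}$. Then $\sigma_\alpha(q_\alpha)\le1/7$ for every $\alpha$, while each $x\in C$ satisfies $\sigma_\alpha(x)\ge6/7$ for all but countably many $\alpha$.*

*Proof.* The first bound is clear. By compactness, $x=\int q_\beta\,d\mu(\beta)$ for some probability measure $\mu$ on $\mathfrak C$. For $\beta\ne\alpha$ we have $\sum_n\langle q_\beta\mid w_{\alpha|n}\rangle\ge6/7$, and the partial sums are uniformly bounded. Integration gives the second bound whenever $\mu(\{\alpha\})=0$. □

**Proposition 2.6** *The following are equivalent.*

(i) *Every closed convex subset of $K$ is $\tau_K$-separable.*

(ii) *There is no summable tree in $K$.*

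(iii) *There is a countable family $\mathcal N$ of subsets of $K$ such that, for every $x\in K$ and every $K$-summable $u$, some $N\in\mathcal N$ satisfies $x\in N\subset\{y\mid\sigma_u(y-x)\le1\}$.*

*Proof.* (i)⇒(ii) follows from Lemma 2.5. For (iii)⇒(i), a countable dense subset of $C\subset K$ is obtained by choosing one point in each nonempty set $C\cap N$.

(ii)⇒(iii): Give a countable dense set $\mathcal H_0\subset\mathcal H$ the discrete topology. Let $P$ be the second countable space of pairs $(x,u)\in K\times\mathcal H_0^{\mathbb N}$ in which $u$ is $K$-summable, and set $\pi(x,u)=x$. Call $Q\subset P$ *tight* if $\sigma_u(x'-x)\le3$ for all $(x,u)\in Q$ and $x'\in\pi Q$. Call it *small* if it is a countable union of tight sets.

Suppose first that $P$ is small. Cover it by countably many tight sets whose projections have diameter at most $1$, and let $\mathcal N$ consist of these projections. Given $x$ and $u$, choose $\tilde u\in\mathcal H_0^{\mathbb N}$ with $\sum_k\|\tilde u_k-4u_k\|\le1$. If a set $Q$ of the cover contains $(x,\tilde u)$, then $4\sigma_u(y-x)\le3+1$ for $y\in\pi Q$. Thus (iii) holds.

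Suppose now that $P$ is not small. We shall construct a summable tree. For some $M\ge1$, the set of pairs with $\|x\|\le M$ and $\sigma_u\le M\|\cdot\|_K$ is not small. Remove from it the union of its small relatively open subsets, which is small by second countability. In the remaining nonempty space $P'$, no nonempty open set is tight.

We define nonempty open sets $V_s\subset P'$ and vectors $v_s$, starting from $V_0=V_1=P'$. Suppose that $V_s$ is given for all words of length $n$.

The function $((x,u),(x',u'))\mapsto\sigma_u(x')$ is bounded on $P'\times P'$ and its partial sums are continuous. On $V_s\times V_t$, with $s\ne t$, choose a point and a partial sum whose value there is close to the supremum of the function on $V_s\times V_t$. The corresponding tail is then uniformly small on a product neighborhood of that point. The same argument applies to $(x,u)\mapsto\sigma_u(x)$ on $V_s$. After shrinking the sets finitely many times, we obtain an integer $k_n$, larger than all indices used earlier, such that

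$$\sum_{k>k_n}|\langle x'\mid u_k\rangle|\le8^{-n}\quad\text{if }(x,u)\in V_s\text{ and }x'\in\{x\}\cup\bigcup_{t\ne s}\pi V_t,\tag{2.3}$$

where $s$ and $t$ have length $n$. Shrink $V_s$ again so that $\pi V_s$ has diameter at most $1/n$, the terms $u_0,\dots,u_{k_n}$ are constant on $V_s$, and $\sum_{k\le k_n}|\langle x'-x\mid u_k\rangle|\le1/4$ for $x,x'\in\pi V_s$.

Since $V_s$ is not tight, there are $(x,u)\in V_s$ and $x'\in\pi V_s$ with $\sigma_u(x'-x)>3$. Hence $\sum_{k>k_n}|\langle x'\mid u_k\rangle|>5/2$, and some finite signed sum $v_s=\sum_{k_n<k\le l}\pm u_k$ satisfies $\langle x'\mid v_s\rangle>5/2$. Let $V_{s0}$ consist of the pairs in $V_s$ whose sequence agrees with $u$ up to index $l$. Let $V_{s1}$ consist of the pairs in $V_s$ whose first component $y$ satisfies $\langle y\mid v_s\rangle>5/2$. This completes the inductive step.

Let $r_\alpha$ be the unique point of $\bigcap_n\overline{\pi V_{\alpha|n}}$. It depends continuously on $\alpha$. For $s$ of length $n$, we have $\langle r_\alpha\mid v_s\rangle\ge5/2$ if $\alpha$ begins with $s1$, and $|\langle r_\alpha\mid v_s\rangle|\le8^{-n}$ otherwise, by (2.3). Moreover, any finitely many of the vectors $v_s$ for which $\alpha$ begins with $s0$ are signed sums of disjoint blocks of a single sequence occurring in $P'$. Therefore

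$$\sum_{s\,:\ \alpha\text{ begins with }s0}|\langle\cdot\mid v_s\rangle|\le M\|\cdot\|_K.$$

It follows that $q_\alpha=(r_{0\alpha}+r_{1\bar\alpha})/2$, $w_{s0}=v_{0s}$, and $w_{s1}=v_{1\bar s}$ (where $s$ may be empty) define a summable tree with constant $2M$. This contradicts (ii). □

**Remark 2.7** The construction follows the pattern of Stegall's trees in nonseparable dual spaces [15] and of the open coloring argument in [9]. The additional feature needed here is summability along every branch.

## 3 An explicit algorithm

Throughout this section, we make the following assumption.

**Condition 3.1** $\operatorname{icr}K\ne\varnothing$, and every closed convex subset of $K$ is $\tau_K$-separable.

Take $\mathcal N$ as in Proposition 2.6(iii). Add to it a countable base of the norm topology of $K$, and the sets $U_k=\{x\in K\mid x+B_K/k\subset K\}$ for $k\ge1$. The sets $U_k$ are convex and closed in $X$, and their union is $U$.

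**Procedure 3.2** Consider the following countably many tasks.

① Form a prescribed rational convex combination of finitely many queries $z_k$.

② Select a point in a prescribed finite intersection of members of $\mathcal N$ and sets $\{y\in K\mid F_i(z_k,y)<\rho\}$, where $\rho\in\mathbb Q$. Select $0$ if the intersection is empty.

Fix a selection rule and list all the tasks so that the $n$th involves only queries of index less than $n$. Let $z_n$ be the result of the $n$th task, and set $D=\{z_n\}_{n\ge1}$.

The set $D$ need not be dense in $K$ for $\|\cdot\|_K$, which is the norm in which potentials are continuous on $U$. The next result replaces density.

**Proposition 3.3** *Suppose that $F=F_i$ satisfies Condition 1.1 and has a potential $f$. Then, for every $m\in U$, there is a sequence $(d_k)$ in $D$ such that $d_k\to m$ and $\underline{\lim}\,F(d_k,m)\ge0$.*

*Proof.* Enumerate the sets occurring in ② that contain $m$ and take successive intersections. We obtain a sequence $(y_j)$ in $D$, contained in a single $U_k$, such that

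$$y_j\to m,\qquad\sigma_u(y_j-m)\to0,\qquad\overline{\lim}\,F(d,y_j)\le F(d,m)\tag{3.1}$$

for every $K$-summable $u$ and every $d\in D$. Let $D_0\subset D$ be the set of rational convex combinations of the $y_j$. It suffices to prove that $\sup_{d\in D_0}F(d,m)\ge0$, since the same argument applies to every tail of $(y_j)$. Suppose otherwise. After rescaling $F$ and $f$,

$$(\forall d\in D_0)\quad F(d,m)<-4.\tag{3.2}$$

We shall construct a $K$-summable sequence which violates (3.1).

*Step 1: Localization.* Let $C\subset U$ be the closure of $D_0$ in $X$, and let $R\ge1$ bound its diameter in $X$. The function $f$ is bounded below on $C$. Being finite, convex, and lower semicontinuous, it is locally Lipschitz on $U$ for $\|\cdot\|_K$. We extend it by $+\infty$ and take subdifferentials in $X^*$.

By Ekeland's principle, some $\bar x\in C$ minimizes $f+\|\cdot-\bar x\|_K/R$ over $C$. Choose $r\in\,]0,1]$ and $L$ so that $f$ is $L$-Lipschitz on $\bar x+rB_K\subset U$, and set $v_j=y_j-\bar x$. For $n\ge1$, let $\Lambda_n$ be the set of $\ell\in X^*$ such that

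$$\begin{cases}\ell(v)\le f(\bar x+v)-f(\bar x)+r/n&\text{for }v\in rB_K,\\ \ell(v_j)\ge-1-1/n&\text{for }j\le n.\end{cases}\tag{3.3}$$

These sets decrease and are bounded in norm by $L+1$. They are nonempty, because the sum rule provides $\ell\in\partial f(\bar x)$ with $\ell(\cdot-\bar x)\ge-1$ on $C$.

*Step 2: Finite-dimensional corrections.* We claim that for every $n\ge1$ there are integers $j\ge n$ and $n'$, and a finite-dimensional subspace $E\subset\mathcal H$, such that

$$(\forall\ell\in\Lambda_{n'})(\exists\,c\in E)\quad\ell+c\in\Lambda_n\quad\text{and}\quad(\ell+c)(v_j)\le-3.\tag{3.4}$$

Let $\eta>0$ be small. The constants in $O(\cdot)$ below depend only on $L$, $R$, and $r$. Let $W$ be a finite $\eta$-net, for $\|\cdot\|_K$, in $\Delta=\operatorname{conv}\{v_0,\dots,v_n\}$. For $w\in W$, choose $d_w\in D_0$ with

$$\|d_w-\bar x-\eta^2w\|_K\le\eta^3.\tag{3.5}$$

By (3.1) and (3.2), there is $j\ge n$ such that $F(d_w,y_j)<-4$ for all $w\in W$. Next, there is a finite-dimensional subspace $E$ such that, for all $w\in W$,

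$$F(d_w+z,y_j)<-4\quad\text{if }z\in B_K\cap E^\perp\text{ and }d_w+z\in K.\tag{3.6}$$

Indeed, if this failed for the span of every initial part of an orthonormal basis, we would obtain a weakly null sequence of vectors $z$ contradicting Condition 1.1(iv).

Take $n'\ge\max\{2n,\eta^{-3}\}$, $\ell\in\Lambda_{n'}$, and $w\in W$. On $(r/2)B_K\cap E^\perp$, define $\Psi(z)=f(d_w+z)-\ell(z)+\eta\|z\|_K$. By (3.3) and (3.5),

$$\Psi(z)\ge f(\bar x)+\ell(d_w-\bar x)-\eta^3+\eta\|z\|_K\ge\Psi(0)-O(\eta^2)+\eta\|z\|_K.$$

Ekeland's principle gives a point $z$ which minimizes $\Psi+\eta\|\cdot-z\|_K$ and satisfies $\Psi(z)\le\Psi(0)$. Hence $\|z\|_K=O(\eta)$, and the constraint $\|z\|_K\le r/2$ is inactive for small $\eta$. The annihilator of $X\cap E^\perp$ in $X^*$ is $E$, so the sum rule yields

$$\ell_w=\ell+c_w+e_w\in\partial f(d_w+z),\qquad c_w\in E,\quad\|e_w\|_*\le2\eta,\quad e_w(z)\le0.\tag{3.7}$$

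Here $-e_w/\eta$ is the sum of a subgradient of $\|\cdot\|_K$ at $z$ and a functional of norm at most $1$, which explains the last inequality. Note that $\|\ell_w\|_*\le L$, and thus $\|c_w\|_*=O(1)$.

Put $h=d_w+z-\bar x$, so that $\|h\|_K=O(\eta)$. The subgradient inequality gives

$$(\forall v\in rB_K)\quad(\ell+c_w)(v)\le f(\bar x+v)-f(\bar x)+O(\eta).\tag{3.8}$$

By Lemma 2.1 and (3.6), $\ell_w(v_j-h)<-4$, and therefore

$$(\ell+c_w)(v_j)\le-4+O(\eta).\tag{3.9}$$

Furthermore, $\ell_w(h)\ge f(\bar x+h)-f(\bar x)\ge\ell(h)-\eta^3$. Since $c_w(z)=0$ and $e_w(z)\le0$, we get

$$c_w(d_w-\bar x)\ge-\eta^3-e_w(d_w-\bar x)\ge-O(\eta^3).$$

By (3.5), $c_w(w)\ge-O(\eta)$. Thus $\max_{w\in W}c_w(v)\ge-O(\eta)$ for every $v\in\Delta$. The finite minimax theorem provides a convex combination $c$ of the $c_w$ with $c\ge-O(\eta)$ on $\Delta$. Inequalities (3.8) and (3.9) pass to $c$, and (3.4) follows when $\eta$ is small enough in terms of $n$, $L$, $R$, and $r$.

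*Step 3: Recurrence.* Let $\Theta$ be the set of pairs $(\varphi,b)$, where $\varphi\colon\mathcal H\to\mathbb R$ is $1$-Lipschitz for $\|\cdot\|_*$ and $b\in\mathbb R^{\mathbb N}$. The topology of pointwise convergence on $\Theta$ is metrizable, since $\mathcal H$ is separable. The additive group $\mathcal H$ acts on $\Theta$ by

$$c\cdot(\varphi,b)=\big(\varphi(\cdot+c),\ (b_j+\langle v_j\mid c\rangle)_j\big),$$

and the action is jointly continuous when $\mathcal H$ carries the seminorm $\|\cdot\|_*$. For $\ell\in X^*$, set $\theta_\ell=(\|\cdot+\ell\|_*,(\ell(v_j))_j)$, so that $c\cdot\theta_\ell=\theta_{\ell+c}$. The closures $T_n$ of $\{\theta_\ell\mid\ell\in\Lambda_n\}$ are compact and decreasing, so $T=\bigcap_nT_n\ne\varnothing$. Define

$$O_n=\{(\varphi,b)\in\Theta\mid(\exists\,j\ge n)\ b_j<-2\},\qquad A(\theta)=T\cap\bigcap_{n\ge1}\overline{(\mathcal H\cdot\theta)\cap O_n}.$$

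For $\theta\in T$, the compact set $A(\theta)$ is nonempty. To see this, write $\theta=\lim\theta_{\ell_k}$ with $\ell_k\in\Lambda_k$, and fix $n$. The corrections supplied by (3.4) for large $k$ lie in $E$ and are bounded for $\|\cdot\|_*$. A subsequence converges for $\|\cdot\|_*$ to some $c^{(n)}\in E$, and $c^{(n)}\cdot\theta\in T_n\cap O_n$. Any cluster point of $(c^{(n)}\cdot\theta)_n$ belongs to $A(\theta)$.

If $\theta'\in A(\theta)$, then $\mathcal H\cdot\theta'\subset\overline{\mathcal H\cdot\theta}$. As each $O_n$ is open, it follows that $A(\theta')\subset A(\theta)$. By compactness and Zorn's lemma, the family $\{A(\theta)\}_{\theta\in T}$ has a minimal member. Every point $\theta=(\varphi,b)$ of that member satisfies $\theta\in A(\theta)$. Fix such a point.

We can now choose $c_1,c_2,\ldots$ in $\mathcal H$ successively so that $c_k\cdot\theta\in O_k$ and

$$\varphi(u+c_k)\le\varphi(u)+2^{-k}\quad\text{for every subsum }u\text{ of }c_1+\cdots+c_{k-1}.$$

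Since $\theta\in T$, we have $|\varphi-\|\cdot\|_*|\le L+1$. All finite subsums of $\sum c_k$ thus have dual norm at most $2L+3$, and $(c_k)$ is $K$-summable.

We also have $b_j\ge-1$ for all $j$. Hence $c_k\cdot\theta\in O_k$ gives $j_k\ge k$ with $\langle v_{j_k}\mid c_k\rangle<-1$. Summability implies $\langle m-\bar x\mid c_k\rangle\to0$. Consequently $\overline{\lim}\,\langle y_{j_k}-m\mid c_k\rangle\le-1$, which contradicts (3.1). □

**Algorithm 3.4** Run Procedure 3.2. List the nonempty closed convex sets $\{y\in K\mid F_i(z_k,y)\le0\}$, for $i\in I$ and $k\ge1$, as $(C_l)_{l\ge0}$, so that $C_l$ involves a query of index at most $l+1$.

Step 0. Set $n=0$ and $x_0=a$.

Step 1. Let $l$ be the exponent of $2$ in $n+1$, and set $y_n=(x_n+P_{C_l}x_n)/2$, where $P_{C_l}$ is the projector onto $C_l$.

Step 2. Let $x_{n+1}$ be the projection of $a$ onto
$$\{x\in\mathcal H\mid\langle x-x_n\mid a-x_n\rangle\le0\ \text{ and }\ \langle x-y_n\mid x_n-y_n\rangle\le0\}.$$

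Step 3. Increase $n$ by $1$ and return to Step 1.

**Theorem 3.5** *Suppose that Condition 3.1 holds, that each $F_i$ satisfies Condition 1.1 and has a potential, and that $S\ne\varnothing$. Then Algorithm 3.4 is a deterministic explicit method whose estimates converge strongly to the solution of (1.1).*

*Proof.* We first show that $S=\bigcap_lC_l$. One inclusion is Condition 1.1(ii). Conversely, let $x\in\bigcap_lC_l$, and let $F=F_i$ have potential $f$. Take $y\in U$ and $t\in\,]0,1[$, and apply Proposition 3.3 at $m=(1-t)x+ty\in U$. Since $F(d_k,x)\le0$,

$$F(d_k,m)\le tF(d_k,y)\le t\big(f(y)-f(d_k)\big).$$

Lower semicontinuity gives $f(m)\le f(y)$, and then $f(x)\le f(y)$ as $t\downarrow0$. By convexity, $\inf_Uf=\inf_Kf$. Thus $x$ is an equilibrium of $F_i$ by Lemma 2.1.

The iteration is Haugazeau's scheme [4, Algorithm 2.7] for the operators $(\operatorname{Id}+P_{C_l})/2$. By [4, Lemma 2.15(iv) and Theorem 3.3(ii)], it converges strongly to the projection of $a$ onto $\bigcap_lC_l$, provided that this set is nonempty and each index $l$ occurs in every window of some fixed length $M_l$. Here $M_l=2^{l+1}$. □

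**Remark 3.6** The reduction of an equilibrium problem to a feasibility problem with the sets $\{F(z,\cdot)\le0\}$ is used in [12]. The point above is that countably many of these sets suffice and can be found from the sections. Step 3 in the proof of Proposition 3.3 combines types in the sense of [13] with Birkhoff's recurrence argument [8]. Theorem 3.5 concerns the information needed for convergence. It gives no rate and does not address the cost of the selections in Procedure 3.2.

## 4 Necessity of Condition 3.1

A set violating Condition 3.1 has more than one point, and we assume this in the next two lemmas.

**Lemma 4.1** *Fix an explicit method. Let $(G_n)_{0\le n\le\infty}$ be Borel bifunctions satisfying Condition 1.1, and let $\zeta_n$ be the $n$th query made on $G_{n-1}$. Suppose that $G_\infty$ has a potential $f$ with $\inf f<0$ and $f\ge\|\cdot\|-R$ for some $R>0$. Suppose also that, on an event $\Omega_0$,*

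$$f(\zeta_n)>0\quad\text{and}\quad G_k(\zeta_n,\cdot)=G_\infty(\zeta_n,\cdot)\qquad(k\ge n\ge1).\tag{4.1}$$

*Then the success probability is at most $1-\mathsf P(\Omega_0)$ on some Borel bifunction which satisfies Condition 1.1, has a potential, and has a unique equilibrium.*

*Proof.* The set $\Pi=\{f<0\}$ is uncountable by convexity. For $p\in\Pi$, put $\kappa=-f(p)/(2R)\in\,]0,1/2]$ and $f^p=\max\{f,\ f(p)+\kappa\|\cdot-p\|\}$. The unique minimizer of $f^p$ is $p$. Since $\|p\|\le R$, the second term of the maximum is at most $\kappa(\|\cdot\|-R)\le\kappa f$. Hence $f^p=f$ on $\{f>0\}$. Define

$$F^p(x,y)=\begin{cases}G_\infty(x,y),&\text{if }f(x)>0;\\ f^p(y)-f^p(x),&\text{otherwise.}\end{cases}$$

Then $f^p$ is a potential of $F^p$. Condition 1.1(iv) holds on the relatively weakly open set $\{f>0\}$ because it holds for $G_\infty$. At the other points, it follows from $F^p(\cdot,y)\le f^p(y)-f^p$. The remaining properties are clear, and Lemmas 2.1 and 2.3 give the conclusion. □

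**Lemma 4.2** *Suppose that $\operatorname{icr}K=\varnothing$. To Borel probability measures $\mu_1,\mu_2,\ldots$ on $K$ one can associate lower semicontinuous convex functions $\phi_n\colon K\to[0,1]$ such that $\phi_n$ depends only on $\mu_1,\dots,\mu_n$, $\phi_n=1$ $\mu_n$-almost everywhere, and all the $\phi_n$ vanish on a common uncountable set $\Pi\subset K_1$.*

*Proof.* For $q\in K$, the function

$$t_q(x)=\max\{t\in[0,1/4]\mid x\in tq+(1-t)K\}$$

is concave and upper semicontinuous on $K$. Set $q_0=0$. At stage $n$, let $b\in K$ be the barycenter of a probability measure which is equivalent to $\mu_n$ and has a finite first moment. As $b\notin\operatorname{icr}K$, there is $x\in K$ with $t_x(b)=0$. Choose $\varepsilon_n>0$ with $\varepsilon_n(1+\|x\|)\le2^{-n-1}$, and set

$$q_n=(1-\varepsilon_n)q_{n-1}+\varepsilon_nx,\qquad\phi_n=1-4t_{q_n}.$$

Since $tq_n+(1-t)K\subset t\varepsilon_nx+(1-t\varepsilon_n)K$, we have $t_{q_n}(b)=0$. By Jensen's inequality, $t_{q_n}=0$ $\mu_n$-almost everywhere.

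The sequence $(q_n)$ converges to some $q\in K_1$. As $\prod_k(1-\varepsilon_k)\ge1/2$, we have $q\in(q_n+K)/2$ for every $n$. Hence $\Pi=(q+K_1)/2$ lies in $\frac14q_n+\frac34K$, where $\phi_n$ vanishes. □

**Theorem 4.3** *Let $\mathcal F$ be the class of bifunctions on $K$ that satisfy Condition 1.1 and have a potential. The following are equivalent.*

(i) *Condition 3.1 holds.*

(ii) *For every $a\in\mathcal H$ and every countable set $I$, some deterministic explicit method converges strongly to the solution of (1.1) for all systems $(F_i)_{i\in I}$ in $\mathcal F$ with $S\ne\varnothing$.*

(iii) *For some explicit method, the success probability is bounded away from $0$ over the Borel members of $\mathcal F$ that have a unique equilibrium.*

*Proof.* Theorem 3.5 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Suppose that (i) fails, and fix a method and $\delta>0$. We construct data for Lemma 4.1 with $\mathsf P(\Omega_0)\ge1-\delta$. At stage $n$, the bifunction $G_{n-1}$ has been defined, and hence so have $\zeta_1,\dots,\zeta_n$.

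*Case 1: $\operatorname{icr}K=\varnothing$.* Set $G_0=0$. At stage $n$, obtain $\phi_n$ from Lemma 4.2, with $\mu_n$ the law of $\zeta_n$. For $1\le n\le\infty$, put

$$h_n=\sup_{k\le n}(\phi_k+2^{-k}),\qquad f_n=h_n-1+(\|\cdot\|-1)^+.$$

The sets $W_n=\{h_n>1+2^{-n-1}\}$, for finite $n$, are increasing and relatively weakly open in $K$. On $W_n$ we have $f_k=f_n$ for $n\le k\le\infty$. Let $\nu(x)=\inf\{n\mid x\in W_n\}$, with $\inf\varnothing=\infty$, and define

$$G_n(x,y)=f_{\min\{\nu(x),n\}}(y)-f_n(x).$$

This bifunction depends only on $(\phi_k)_{k\le n}$ and has potential $f_n$. It satisfies Condition 1.1, because $\nu$ is weakly upper semicontinuous and $(f_k)$ increases. We have $f_\infty\ge\|\cdot\|-2$, and $f_\infty=-1/2$ on $\Pi$. Almost surely $\zeta_n\in W_n$ for every $n$, so (4.1) holds with $\mathsf P(\Omega_0)=1$.

*Case 2: There is a summable tree in $K$.* Take $M\ge2$ in Definition 2.4, let $C$ be as in Lemma 2.5, and set

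$$g(x)=M\min_{y\in C}\|x-y\|_K.$$

This function is finite, convex, and lower semicontinuous on $K$, and $g\ge\|\cdot\|-\max_{y\in C}\|y\|$. By Lemma 2.5, each $x\in K$ satisfies

$$g(x)+\sigma_\alpha(x)\ge6/7\quad\text{for all but countably many }\alpha.\tag{4.2}$$

For a word $s$ of length $l$, write $\sigma_s=\sum_{k=1}^l|\langle\cdot\mid w_{s|k}\rangle|$. We shall choose words $s_n$, each strictly extending the preceding one, with $s_0$ empty. Put $b_k=\sigma_{s_k}-\sigma_{s_{k-1}}-2^{-k-3}$ and, for $0\le n\le\infty$,

$$f_n=g-\frac12+\sum_{k=1}^nb_k^+,\qquad G_n(x,y)=g(y)-\frac12+\sum_{\substack{1\le k\le n\\ b_k(x)\ge0}}b_k^+(y)-f_n(x).\tag{4.3}$$

Each $b_k$ is convex and weakly continuous. For fixed $y$, the terms of the last sum are weakly upper semicontinuous in $x$, and the sum converges uniformly in $x$ by Definition 2.4(ii). Thus $G_n$ satisfies Condition 1.1 and has potential $f_n$.

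Here is the choice of $s_n$. Apply (4.2) and Fubini's theorem, with the fair coin measure on $\mathfrak C$. This gives a branch $\alpha$ extending $s_{n-1}$ for which $g(\zeta_n)+\sigma_\alpha(\zeta_n)\ge6/7$ almost surely. A sufficiently long initial segment $s$ of $\alpha$ then satisfies

$$\mathsf P\big(g(\zeta_n)+\sigma_s(\zeta_n)>3/4\big)\ge1-2^{-n-1}\delta.\tag{4.4}$$

For words $t$ extending $s$, let $\xi_t=\sum_{i\le n}\sigma_t(\zeta_i)$. These variables increase under extension and are bounded by $\Xi=1+M\sum_{i\le n}\|\zeta_i\|_K$. Choose $s_n$ extending $s$ so that $\mathsf E(\xi_{s_n}/\Xi)$ is within $\varepsilon$ of its supremum over such words. For every extension $t$ of $s_n$ and every $\lambda>0$, Markov's inequality gives

$$\mathsf P\big(\xi_t-\xi_{s_n}\ge2^{-n-4}\big)\le\mathsf P(\Xi>\lambda)+2^{n+4}\lambda\varepsilon.$$

Take $\lambda$ large and then $\varepsilon$ small. Whatever the later choice of $s_{n+1}$, we obtain

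$$\mathsf P\big(b_{n+1}(\zeta_i)<0\text{ for all }i\le n\big)\ge1-2^{-n-1}\delta.\tag{4.5}$$

Let $\Omega_0$ be the intersection of all the events in (4.4) and (4.5), so that $\mathsf P(\Omega_0)\ge1-\delta$. On $\Omega_0$, we have $f_\infty(\zeta_n)>3/4-1/8-1/2>0$, and $b_k(\zeta_n)<0$ for $k>n$. This gives (4.1). Finally, the branch $\beta$ determined by $(s_n)$ satisfies $f_\infty(q_\beta)\le1/7-1/2<0$.

By Proposition 2.6, the two cases are exhaustive. □

**Remark 4.4** The criterion can be checked on standard constraint sets.

- Suppose that $\operatorname{icr}K\neq\varnothing$. Condition 3.1 holds if $X$ is separable, since $\tau_K$ is coarser than the topology of $\|\cdot\|_K$. It also holds if the closure of $\mathcal H$ in $X^*$ contains no isomorphic copy of $c_0$. In such a space, weakly unconditionally Cauchy series converge [2]. A summable tree would then satisfy $\|w_{\alpha|n}\|_*\to0$, contrary to Definition 2.4(i).

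- For the box $\{x\in L^2(0,1)\mid|x|\le1\text{ a.e.}\}$ and the Hilbert cube $\{x\in\ell^2\mid(\forall k\ge1)\ |x_k|\le1/k\}$, that closure is isomorphic to $L^1$ and $\ell^1$, respectively. Both sets satisfy Condition 3.1.

- The set of $x\in L^2(0,1)$ with $|x|\le1$ and essential variation at most $1$ is compact and symmetric, but violates Condition 3.1. Let $\kappa$ parametrize the middle-thirds Cantor set built on $[1/3,2/3]$, and let $q_\alpha$ be the characteristic function of $[\kappa(\alpha),1]$. For a word $s$, consider the basic interval obtained by changing its last digit. Let $\chi_s$ equal $1$ there and decrease linearly to $0$ over one third of its length on each side. With $w_s=-\chi_s'$, we have $\langle q_\beta\mid w_s\rangle=\chi_s(\kappa(\beta))$. The supports along a branch are disjoint, so $\sigma_\alpha$ is bounded by the variation. This is a summable tree.

- The positive cones of $\ell^2$ and $L^2(0,1)$ have empty intrinsic core.

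## 5 Zero-sum games

We now consider bifunctions that satisfy Condition 1.1 and are *skew*, meaning that $F(x,y)=-F(y,x)$. These are the payoffs of symmetric zero-sum games which are concave and upper semicontinuous for one player, and convex and lower semicontinuous for the other. A query $z$ reveals both $F(z,\cdot)$ and $F(\cdot,z)$. Explicit methods thus include all learning procedures with full payoff feedback.

**Lemma 5.1** *Suppose that $\operatorname{icr}K=\varnothing$, or that $K=\{x\in L^2(0,1)\mid|x|\le1\text{ a.e.}\}$. There is a lower semicontinuous convex function $g\ge\max\{1,\|\cdot\|\}$ on $K$, bounded on bounded sets, with the following property. To Borel probability measures $\mu_1,\mu_2,\ldots$ on $K$ one can associate lower semicontinuous convex functions $0=f_0\le f_1\le\cdots\le g$ such that:*

(i) *$f_n$ depends only on $\mu_1,\dots,\mu_n$, and $f_n=g$ $\mu_n$-almost everywhere.*

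(ii) *On some uncountable set $\Pi\subset K_1$, all the $f_n$ vanish and $g=1$.*

*Proof.* If $\operatorname{icr}K=\varnothing$, take $g=\max\{1,\|\cdot\|\}$ and $f_n=g-1+\max_{k\le n}\phi_k$, with $\phi_k$ as in Lemma 4.2.

Now let $K$ be the box, so that $K_1=K$. For a set $B$ of positive measure, let $e_B(x)$ be the essential supremum of $x$ on $B$. This is a lower semicontinuous convex function of $x$. Write $e=e_{[0,1]}$ and set

$$\psi(x)=\sup_{0<t\le1}\Big(-\frac1t\int_0^tx(s)\,ds-t\Big)^+,\qquad g=1+\psi+e,\qquad\nu(B)=\int_B\frac{ds}{s^2}.$$

Letting $t\downarrow0$ shows that $\psi\ge-e$. Hence $1\le g\le3$.

We claim that, for every $\mu$ and $\varepsilon>0$, there is a set $B$ with $0<\nu(B)\le\varepsilon$ and $e_B=e$ $\mu$-almost everywhere. Fix $k\ge1$, and choose $t\in\,]0,1[$ so that $e_{[t,1]}>e-1/k$ with $\mu$-probability greater than $1-1/k$. For $\lambda\in\,]0,1[$, let $A_j$ be the set of $s\in[t,1]$ for which the fractional part of $js$ is at most $\lambda$. Then $1_{A_j}\rightharpoonup\lambda1_{[t,1]}$.

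It follows that every subset of $[t,1]$ of positive measure meets $A_j$ in positive measure for all large $j$, and that $\nu(A_j)\to\lambda\nu([t,1])$. For small $\lambda$ and large $j$, we thus have $0<\nu(A_j)\le2^{-k}\varepsilon$, and $e_{A_j}>e-1/k$ with $\mu$-probability greater than $1-1/k$. The union of these sets over $k$ proves the claim.

Apply the claim to $\mu_n$ with $\varepsilon=2^{-n-1}$. Let $B_n$ be the union of the first $n$ resulting sets, and put

$$f_n=(1+\psi+e_{B_n})^+.$$

Then (i) holds. Let $\Pi$ consist of the functions $-1_B$ with $B\supset\bigcup_nB_n$ and $\nu(B)\le1$. It is uncountable, since $\nu(\bigcup_nB_n)\le1/2$. For such $B$, the Lebesgue measure of $B\cap[0,t]$ is at most $t^2$. At $-1_B$ we therefore have $\psi=0$, $e=0$, and $e_{B_n}=-1$, which gives (ii). □

**Theorem 5.2** *Suppose that $\operatorname{icr}K=\varnothing$, or that $K=\{x\in L^2(0,1)\mid|x|\le1\text{ a.e.}\}$. For every explicit method, there are a point $p\in K$ and a skew Borel bifunction $F$ satisfying Condition 1.1, bounded if $K$ is bounded, such that:*

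(i) *$F(p,y)\ge\|y-p\|/2$ for every $y\in K$. In particular, $p$ is the unique equilibrium.*

(ii) *$J_{2F}0=p$.*

(iii) *With probability one, the estimates of the method do not converge weakly to $p$.*

*Proof.* For lower semicontinuous convex functions $0\le u\le v$ on $K$, define

$$[u,v](x,y)=\big(v(x)-u(x)\big)\big(u(y)+v(y)\big).$$

This is nonnegative, convex, and lower semicontinuous in $y$, and

$$[u,v](x,y)+[u,v](y,x)=2v(x)v(y)-2u(x)u(y).\tag{5.1}$$

Consider a chain $0=f_0\le f_1\le\cdots\le f_\infty\le h\le g$ of real-valued lower semicontinuous convex functions, where $f_\infty=\sup_nf_n$. Associate with it the Borel bifunction

$$G(x,y)=\Big(\sum_{n\ge1}[f_{n-1},f_n]+[f_\infty,h]+[h,g]\Big)(x,y)+\big((g(y)-g(x))^+\big)^2-g(x)^2.\tag{5.2}$$

By (5.1), the first term lies between $0$ and $2g(x)g(y)$, and

$$G(x,y)+G(y,x)=2g(x)g(y)+\big(g(y)-g(x)\big)^2-g(x)^2-g(y)^2=0.$$

Each section $G(x,\cdot)$ is convex and lower semicontinuous. By skewness, each $G(\cdot,y)$ is concave and weakly upper semicontinuous. Thus Condition 1.1 holds.

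If $f_n(x)=g(x)$, all the brackets in (5.2) after $[f_{n-1},f_n]$ vanish at $(x,y)$ for every $y$. The section $G(x,\cdot)$ then depends only on $f_1,\dots,f_n$ and $g$.

Take $g$ from Lemma 5.1, and let $G_n$ be the bifunction (5.2) of the chain $f_0,\dots,f_n,f_n,\ldots$ with $h=f_n$. Choose $f_n$ inductively by Lemma 5.1, where $\mu_n$ is the law of the $n$th query $\zeta_n$ made on $G_{n-1}$. For $p\in\Pi$, set

$$h^p=\max\{f_\infty,\ \|\cdot-p\|/2\}.$$

Since $\|p\|\le1$ and $g\ge\max\{1,\|\cdot\|\}$, we have $h^p\le g$. Let $F^p$ be given by (5.2) with the full chain and $h=h^p$. As $h^p(p)=0$ and $g(p)=1\le g$,

$$F^p(y,p)=g(y)-h^p(y)-g(y)^2\le-h^p(y)\le-\|y-p\|/2.$$

This proves (i) for every $F^p$. It also gives $2F^p(p,y)+\langle p\mid y-p\rangle\ge0$ for all $y\in K$, which is (ii).

Almost surely, $f_n(\zeta_n)=g(\zeta_n)$ for every $n$. Lemma 2.3 therefore applies with $\mathsf P(\Omega_0)=1$ and yields a point $p$ for which (iii) holds. □

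**Remark 5.3** The first term of (5.2) treats the chain evaluated at a strategy as the distribution function of a stopping time, and rewards the player who stops later. It is a variant of Wald's game of naming the larger integer [17]. The use of small sets in Lemma 5.1 is related to the fact that the unit ball of $L^1$ is not determined by countably many slices [1].

**Remark 5.4** On the box of $L^2(0,1)$, Theorem 3.5 solves every consistent system with potentials that satisfies Condition 1.1, whereas Theorem 5.2 excludes an explicit method even for a single skew bifunction. For the full class described by Condition 1.1, Condition 3.1 is thus necessary but not sufficient. We have not characterized the admissible sets for that class. In particular, the case of the Hilbert cube is not settled here.

## References

[1] A. Avilés, V. Kadets, M. Martín, J. Merí, and V. Shepelska, Slicely countably determined Banach spaces, *Trans. Amer. Math. Soc.*, **362**, 4871–4900, 2010.

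[2] C. Bessaga and A. Pełczyński, On bases and unconditional convergence of series in Banach spaces, *Studia Math.*, **17**, 151–164, 1958.

[3] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63**, 123–145, 1994.

[4] P. L. Combettes and S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.*, **6**, 117–136, 2005.

[5] L. Deng, R. Hu, and Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022, 2020.

[6] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.*, **47**, 324–353, 1974.

[7] S. D. Flåm and A. S. Antipin, Equilibrium programming using proximal-like algorithms, *Math. Program.*, **78**, 29–41, 1997.

[8] H. Furstenberg, *Recurrence in Ergodic Theory and Combinatorial Number Theory*, Princeton University Press, Princeton, NJ, 1981.

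[9] G. Gruenhage, Cosmicity of cometrizable spaces, *Trans. Amer. Math. Soc.*, **313**, 301–315, 1989.

[10] N. Hadjisavvas and H. Khatibzadeh, Maximal monotonicity of bifunctions, *Optimization*, **59**, 147–160, 2010.

[11] D. V. Hieu, An extension of hybrid method without extrapolation step to equilibrium problems, arXiv:1510.08201, 2015.

[12] A. N. Iusem and W. Sosa, Iterative algorithms for equilibrium problems, *Optimization*, **52**, 301–316, 2003.

[13] J.-L. Krivine and B. Maurey, Espaces de Banach stables, *Israel J. Math.*, **39**, 273–295, 1981.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[15] C. Stegall, The Radon–Nikodym property in conjugate Banach spaces, *Trans. Amer. Math. Soc.*, **206**, 213–223, 1975.

[16] P. T. Vuong, J. J. Strodiot, and V. H. Nguyen, Extragradient methods and linesearch algorithms for solving Ky Fan inequalities and fixed point problems, *J. Optim. Theory Appl.*, **155**, 605–627, 2012.

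[17] A. Wald, Generalization of a theorem by v. Neumann concerning zero sum two person games, *Ann. of Math.*, **46**, 281–286, 1945.
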